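# The complexity of approximating linear programs with dynamic Gaussian probabilistic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**
The paper studies the minimization of an expected linear cost over all nonanticipative policies with values in a polytope. Policies are subject to a fixed number of joint linear probabilistic constraints with Gaussian right-hand sides and total risk at most $1/4$. We allow an additive error $\varepsilon$ in the probabilities and in the normalized cost. We also allow a noise margin: the comparison is with the best policy for standard deviations enlarged by the factor $1+\varepsilon$. In the first part, this nonconvex problem is solved in randomized polynomial time, in arbitrary dimension, for every fixed $\varepsilon$ and every fixed number $T$ of stages. The constant in the running time is a tower of exponentials of height $O(T)$. In the second part, the problem is shown to be NP-hard at constant accuracy for three stages if the margin is removed, and for $\log^*N+O(1)$ stages if it is kept, where $N$ is the input size. Hence a tower of height linear in $T$ is unavoidable, unless NP has quasi-polynomial randomized algorithms.

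**Keywords** Dynamic probabilistic constraints · Multistage stochastic programming · Approximation schemes · Hardness of approximation · Gaussian measure

**Mathematics Subject Classification** 90C15 · 68Q17 · 68W25

## 1 Introduction

### 1.1 Overview

The numerical treatment of static probabilistic constraints owes much to a theorem of Prékopa [17]: linear inequalities with a logconcave random right-hand side define a convex feasible set. The distribution matters here, since the corresponding problem with finitely many scenarios is NP-hard [15].

Much less is known when decisions react to observations. González Grandón, Henrion and Pérez-Aros [11] analyze dynamic probabilistic constraints with continuous distributions and unrestricted decision rules. They show that convexity is lost. They also solve a scalar two-stage Gaussian problem globally, under a side condition that confines the policy to the concave part of the distribution function. This leads to the question addressed below: can globally near-optimal policies be computed efficiently under a Gaussian distribution, although the problem is not convex?

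The available methods do not answer it. Discretized policies [3] and dynamic programming [2,19] need grids whose size is exponential in the dimension. Linear decision rules [12] restrict the policy class. Scenario formulations [14] lead to integer programs with a binary variable for each scenario. The largest attainable probability is a logconcave function of the state [25], but this property is destroyed when expected costs enter. For convex multistage problems, scenario trees of size roughly exponential in $T$ suffice under regularity assumptions [20], and certain classes admit fully polynomial schemes for fixed $T$ [21]. The hardness results of [8,13] rely on discrete or decision-dependent distributions, random recourse, or exponentially small errors.

We answer the question for linear inequalities with a fixed number of joint constraints, total risk at most $1/4$, and additive errors. The answer involves a *noise margin*: the computed policy is compared with the best policy for slightly larger standard deviations.

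- With a margin, there is a randomized polynomial-time approximation scheme for every fixed $T$ (Theorem 1). No condition number or Lipschitz constant enters its running time.
- Without a margin, approximation to some constant accuracy is NP-hard for $T=3$ (Theorem 2).
- With a small constant margin, it is NP-hard for $T\le\log^*N+O(1)$ (Theorem 3). Both hardness results use one joint constraint at level $0.99$.

The upper and lower bounds on the dependence on $T$ are both towers of height linear in $T$. The scheme is therefore a statement about complexity and not a practical method.

Several ideas are borrowed. Concentration combined with a net of the polar body shows that a single norm on Gaussian space essentially depends on few directions. A sharper form of this fact is due to De, Nadimpalli, O'Donnell and Servedio [7]. We need one computable subspace per stage that serves all policies at once. The convex approximation by conditional value-at-risk comes from [16,18]. The lower bounds use the PCP theorem [4,5]. Their repeated alphabet reduction is modeled on proof composition [5] and on the word-splitting constructions in Vershik's theory of filtrations [24]. Nonelementary lower bounds for parameterized problems were obtained in logic by Frick and Grohe [10].

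Section 2 develops the approximation scheme, and Sect. 3 contains the lower bounds.

### 1.2 The general setting

Decisions and observations alternate in the order $x_1,\xi_1,\dots,x_T,\xi_T$. The $\xi_t\in\mathbb R^{n_t}$, $n_t\ge1$, are independent standard Gaussian vectors. A nondegenerate correlated Gaussian process takes this form when written in terms of its innovations. We put $z_{[t]}:=(z_1,\dots,z_t)$.

Let $C$ be a nonempty polytope. A *policy* $x$ consists of vector-valued Borel functions $x_t(z_{[t-1]})$ such that
$$[x](z):=\big(x_1,x_2(z_{[1]}),\dots,x_T(z_{[T-1]})\big)\in C\quad\text{for all }z.$$
For a noise level $\sigma\ge1$, define
$$J(x):=\mathbb E\,\langle c,[x](\xi)\rangle,\qquad \varphi_j^\sigma(x):=\mathbb P\big(A_j[x](\xi)+\sigma B_j\xi\le b_j\big)\quad(j=1,\dots,k).$$
Each of the $k\ge1$ systems may have arbitrarily many rows. We consider
$$\operatorname{val}(\sigma,p):=\inf\{J(x)\mid\varphi_j^\sigma(x)\ge p_j\ (j=1,\dots,k)\}.\tag{1}$$
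The problem of interest is the one with $\sigma=1$. Our basic assumptions are
$$\max_{u\in C}\langle c,u\rangle-\min_{u\in C}\langle c,u\rangle\le1,\qquad\sum_{j=1}^k(1-p_j)\le\tfrac14,\qquad p_j\le 1.\tag{BA}$$
The first merely fixes the unit of cost. All data are rational, $C$ is given by inequalities, and $N$ is the total encoding length.

For the lower bounds, let $\operatorname{Gap}(\sigma,\varepsilon)$ be the following promise problem. Given an instance satisfying (BA) and a rational number $r$, distinguish
$$\operatorname{val}(\sigma,p)\le r\qquad\text{from}\qquad\operatorname{val}(1,p-\varepsilon)>r+\varepsilon.$$
Scalars are added to vectors componentwise. We write $\operatorname{tow}(h):=1$ for $h\le0$, $\operatorname{tow}(h+1):=2^{\operatorname{tow}(h)}$ for $h\ge0$, and $\log^*N:=\min\{h\ge0\mid\operatorname{tow}(h)\ge N\}$. The symbols $\gamma,\Phi,\phi$ denote the standard Gaussian measure, distribution function and density.

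### 1.3 A motivating example

In a network of water reservoirs, $x_t$ is the vector of releases and $C$ describes turbine capacities. Water levels are affine in releases and inflows. Flood protection and water supply give $k=2$ joint probabilistic constraints, and $-J$ is the expected revenue.

The source of nonconvexity is visible in a single period. Suppose that a shortfall $\xi+\omega+4$ occurs, where $\xi\sim\mathcal N(0,1)$ and $\omega\in[0,1]$ results from earlier decisions. After seeing it, the operator may buy up to $7$ units of water at unit price, or accept a violation. If a Lagrange multiplier prices the violation at $7$, the optimal expected charge is
$$\psi(\omega):=\mathbb E\min\{(\xi+\omega+4)_+,\,7\}.$$
On $[0,1]$ this function is increasing, takes values in $[0,6]$, and satisfies
$$\psi''(\omega)=\phi(\omega+4)-\phi(3-\omega)\le\phi(4)-\phi(3)<-0.004.\tag{2}$$
Thus the option to give up makes the cost strictly concave, even though violations are rare. Section 3 builds both hardness results on this one scalar concavity.

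## 2 An approximation scheme for a fixed number of stages

### 2.1 Gaussian inequalities and sampling

We use three classical facts about a standard Gaussian vector $\xi$. See [6] for the first two and [9] for the third.

- **(G1)** If $f$ is $L$-Lipschitz, then $\operatorname{Var}f(\xi)\le L^2$ and $\mathbb P(f(\xi)>\mathbb Ef(\xi)+a)\le e^{-a^2/(2L^2)}$ for $a>0$. In particular, mean and median differ by at most $L$.
- **(G2)** (Sudakov) If $a_1,\dots,a_M$ have mutual distances at least $\eta$ and $\mathbb E\max_i\langle a_i,\xi\rangle\le w$, then $\log M=O(w^2/\eta^2)$.
- **(G3)** (Ehrhard) For convex sets $D,D'$ of positive measure and $\lambda\in(0,1)$,
$$\Phi^{-1}\big(\gamma(\lambda D+(1-\lambda)D')\big)\ge\lambda\Phi^{-1}(\gamma(D))+(1-\lambda)\Phi^{-1}(\gamma(D')).$$

The gauge of a convex set $D\ni0$ is $\|z\|_D:=\inf\{e>0\mid z\in eD\}$. It is sublinear, but need not be symmetric or finite.

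**Lemma 1** *Let $D$ be convex with $\gamma(D)\ge\Phi(a)$, where $a>0$. Then $D$ contains the open ball of radius $a$ around zero. Its gauge is $1/a$-Lipschitz and has mean at most $1+1/a$.*

**Proof** If $z\notin D$, then $D$ lies in a half-space whose boundary contains $z$. Hence $\gamma(D)\le\Phi(|z|)$ and $|z|\ge a$. Sublinearity now gives the Lipschitz bound. The median of the gauge is at most $1$, so (G1) bounds the mean. □

If a polyhedron is given by $m$ inequalities, each of its coordinate projections is an intersection of at most $2^m$ half-spaces. This follows from Farkas' lemma, because the extreme rays of the cone of multipliers are determined by their supports.

**Lemma 2** *Let $P(z)\subseteq\mathbb R^d$ be a family of polyhedra with semialgebraic graph, each an intersection of at most $2^m$ half-spaces. Let $z^1,\dots,z^M$ be independent copies of a random vector $\zeta$. A sample size polynomial in $d,m,1/\beta,\log(1/\beta')$ ensures that, with probability at least $1-\beta'$,*
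$$\Big|\tfrac1M\#\{i\mid s\in P(z^i)\}-\mathbb P(s\in P(\zeta))\Big|\le\beta\quad\text{for all }s\in\mathbb R^d.$$

**Proof** An arrangement of $2^mM$ hyperplanes in $\mathbb R^d$ has at most $(2^{m+1}M+1)^d$ faces. This bounds the number $\mathcal S(M)$ of membership patterns on $M$ points. By the Vapnik–Chervonenkis inequality [22], the assertion fails with probability at most $4\mathcal S(2M)e^{-M\beta^2/8}$. □

The algorithm relies on at most $6T$ random events. We arrange that each fails with probability at most $1/(40T)$, and we argue on their intersection.

### 2.2 A nominal plan

Let $K:=\{(u,z)\mid u\in C,\ A_ju+B_jz\le b_j\text{ for all }j\}$. For $z\in\mathbb R^{n_t}$, let $E_tz$ be the noise path that equals $z$ at stage $t$ and vanishes elsewhere. For a deterministic plan $\bar x$, put
$$D_t(\bar x):=\{z\in\mathbb R^{n_t}\mid\exists u:\ u_{[t]}=\bar x_{[t]},\ (u,E_tz)\in K\}.$$
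This polyhedron consists of the isolated disturbances at stage $t$ from which the plan can recover.

**Proposition 1** *If $\operatorname{val}(\sigma,p)<\infty$ for some $\sigma\ge1$, then there is a plan $\bar x$ with $(\bar x,0)\in K$ and $\mathbb E\|\xi_t\|_{D_t(\bar x)}\le5/2$ for all $t$.*

**Proof** Replacing $B_j$ by $\sigma B_j$ multiplies these gauges by $\sigma$, so we may assume $\sigma=1$. Let $W_T$ be the indicator function of $K$, and define
$$V_t(u_{[t]},z_{[t-1]}):=\mathbb E\,W_t(u_{[t]},z_{[t-1]},\xi_t),\qquad W_{t-1}:=\sup_{u_t}V_t.$$
By backward induction, $W_0$ is at least $\mathbb P(([x](\xi),\xi)\in K)$ for every policy. Hence $W_0\ge3/4>\Phi(2/3)$ by (BA).

Each function $V$ in this recursion has the property that $\{(s,y)\mid\Phi(y)<V(s)\}$ is convex. This is clear for $W_T$. A supremum amounts to a projection. For an expectation, observe that $V_t(s)=\gamma(H_s)$ with
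$$H_s:=\{(z,y)\mid\Phi(y)<W_t(s,z)\},$$
and apply (G3) to the inclusion $H_{\lambda s+(1-\lambda)s'}\supseteq\lambda H_s+(1-\lambda)H_{s'}$.

If $V_t(s)>\Phi(a)$ with $a\ge0$, Lemma 1 gives $(0,a)\in H_s$, that is, $W_t(s,0)>\Phi(a)$. Consequently, a history with $W_t>\Phi(a)$ can be continued under zero noise so that all later values exceed $\Phi(a)$. The completed history lies in $K$.

Applying this to the empty history with $a=2/3$ produces $\bar x$. Let $s:=(\bar x_{[t]},0)$. Applying it with $a=0$ shows that $(z,0)\in H_s$ implies $z\in D_t(\bar x)$. With an independent $Y\sim\mathcal N(0,1)$, Jensen's inequality and Lemma 1 yield
$$\mathbb E\|\xi_t\|_{D_t(\bar x)}\le\mathbb E\|(\xi_t,0)\|_{H_s}\le\mathbb E\|(\xi_t,Y)\|_{H_s}\le1+\tfrac32.\qquad\square$$

A plan of similar quality can be found by linear programming. For each $t$, draw samples $z_t^1,\dots,z_t^M$ such that Lemma 2 holds with $\beta=0.02$ for the two conditions $z/100\in D_t(\bar x)$ and $z/200\in D_t(\bar x)$, uniformly in $\bar x$. Then look for $\bar x$ and $\lambda_{ti}\in[0,1]$ with
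$$(\bar x,0)\in K,\qquad\lambda_{ti}z_t^i/100\in D_t(\bar x),\qquad\tfrac1M\textstyle\sum_i\lambda_{ti}\ge0.95\qquad\text{for all }t,i.\tag{3}$$
For the plan of Proposition 1, Markov's inequality gives $\gamma(100D_t)\ge0.975$. Thus (3) is solvable with $\lambda_{ti}\in\{0,1\}$. If (3) has no solution, the algorithm reports $\operatorname{val}(1+\varepsilon,p)=\infty$.

Conversely, any solution has $\lambda_{ti}\ge1/2$ for at least $90\%$ of the indices $i$. It therefore satisfies $\gamma(200D_t)\ge0.88>\Phi(1)$. By Lemma 1, with $w:=400$,
$$g_t:=\|\cdot\|_{D_t(\bar x)}\ \text{ is $w$-Lipschitz, and }\ \mathbb Eg_t(\xi_t)\le w.\tag{4}$$

From now on we translate the decisions so that $\bar x=0$. This changes $J$ by a known constant. By (BA), $|\langle c,u\rangle|\le\|u\|_C$. Moreover,
$$g_t(z)=\min\{\|(u,E_tz)\|_K\mid u_{[t]}=0\}.\tag{5}$$

### 2.3 The relevant directions of the noise

The next result finds a subspace, of dimension independent of the instance, outside of which disturbances are cheap to correct.

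**Proposition 2** *Let $\eta\in(0,1]$. By solving $T\exp(O(\eta^{-2}))$ linear programs, one finds a subspace $U\ne\{0\}$ of $\mathbb R^{n_t}$ of dimension at most $\exp(O(\eta^{-2}))$ such that, with probability at least $1-1/(40T)$,*
$$g_t(z)\le\eta|z|\quad\text{for all }z\in U^\perp.\tag{6}$$

**Proof** Write $g_t(z)=\max_{a\in G}\langle a,z\rangle$, where $G\ni0$ is the polar of $D_t(\bar x)$. A maximizer is obtained from the dual of the linear program (5). Start with a coordinate axis as $U$, and let $\Pi^\perp$ be the projection onto the current $U^\perp$. In each trial, draw $\xi_t$ and compute a maximizer $a$ for $\Pi^\perp\xi_t$. If $|\Pi^\perp a|>\eta/4$, enlarge $U$ by $a$. The added vectors have mutual distances above $\eta/4$. By (G2) and (4), there are at most $\exp(O(\eta^{-2}))$ of them.

Suppose that (6) does not yet hold. Then $|\Pi^\perp a|>\eta$ for some $a\in G$, so
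$$\mathbb P\big(g_t(\Pi^\perp\xi_t)>2w\big)\ge1-\Phi(2w/\eta)\ge2e^{-8w^2/\eta^2}.$$
The function $z\mapsto\max\{\langle a,\Pi^\perp z\rangle\mid a\in G,\ |\Pi^\perp a|\le\eta/4\}$ is $\eta/4$-Lipschitz. Its mean is at most $\mathbb Eg_t(\Pi^\perp\xi_t)\le w$, by Jensen's inequality. By (G1), it exceeds $2w$ with probability at most $e^{-8w^2/\eta^2}$. Hence the trial enlarges $U$ with probability at least $e^{-8w^2/\eta^2}$. The expected number of trials until (6) holds is thus $\exp(O(\eta^{-2}))$, and Markov's inequality finishes the proof. □

### 2.4 Reduction to finitely many convex problems

Fix a rational $\varepsilon\in(0,1]$ and set
$$\delta:=\frac{\varepsilon^2}{20T},\qquad\beta:=\frac{\delta^4}{1000\,kTw^2}.$$
The *payoff* of an outcome $(u,z)$ with $u\in C$ is a vector in $[-1,1]^{k+1}$. Its first $k$ entries indicate which systems $A_ju+B_jz\le b_j$ hold, and its last entry is $-\langle c,u\rangle$.

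For $t=T+1,\dots,1$ we construct a finite set $\mathcal T_t$ of *types*. A type $\tau\in\mathcal T_t$ comes with a promised payoff $q_\tau\in[-1,1]^{k+1}$. It also comes with a polyhedral convex function $F_\tau$ of the history $s=(u_{[t]},z_{[t-1]})$, with values in $[-1,\infty]$. The inequality $F_\tau(s)\le0$ will certify that the promise can nearly be kept. There is no decision at stage $T+1$.

The types in $\mathcal T_{T+1}$ are the pairs $\theta=(S,\ell)$ with $S\subseteq\{1,\dots,k\}$ and $\ell\in\{1,1-\delta,1-2\delta,\dots\}\cap[-1,1]$. Let $K_S\supseteq K$ be defined like $K$, but with the systems $j\in S$ only. Put
$$F_\theta(u,z):=\max\{\|(u,z)\|_{K_S}-1,\ \langle c,u\rangle-\ell\},\qquad q_\theta:=(\mathbf 1_S,-\ell).$$

Suppose that $\mathcal T_{t+1}$ has been constructed. For $\rho\in\mathcal T_{t+1}$ and $z\in\mathbb R^{n_t}$, let
$$f_\rho(s,z):=\min_{u_{t+1}}F_\rho(s,z,u_{t+1}).$$
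Apply Proposition 2 with $\eta:=\delta\beta/(2|\mathcal T_{t+1}|)$. Divide a large box in $U$ into boxes of diameter at most $\eta/w$, so that each of them, as well as the complement of the large box, has Gaussian measure at most $\beta$ in $U$. The preimages of these sets under the projection onto $U$ are called *cells*. The preimage of the complement is the *outer cell*.

Let $\mathcal T_t$ consist of all maps $\tau:\mathbb R^{n_t}\to\mathcal T_{t+1}$ that are constant on cells. Draw fresh samples $z^1,\dots,z^M$ of $\xi_t$ and define
$$F_\tau(s):=\min_{a\in\mathbb R}\Big\{a+\frac1{\delta M}\sum_{i=1}^M\big(f_{\tau(z^i)}(s,z^i)-a\big)_+\Big\},\qquad q_\tau:=\frac1M\sum_{i=1}^Mq_{\tau(z^i)}.\tag{7}$$
Thus $F_\tau(s)$ is the mean of the largest $\delta$-fraction of the sampled values. We require three properties of the sample.

- **(S1)** For all $\tau,s,a$, the frequency and the probability of the event $f_{\tau(z)}(s,z)>a$ differ by at most $\beta$.
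- **(S2)** The absolute differences between the frequencies and the probabilities of the cells sum to at most $\beta$.
- **(S3)** The function $h(z):=g_t(\Pi^\perp z)+2w$ satisfies $\frac1M\sum_ih(z^i)^2\le400Tw^2$.

Property (S1) follows from Lemma 2, with parameter $(s,a)$, and a union bound over $\tau$. Property (S2) follows from Chebyshev's inequality. Property (S3) follows from Markov's inequality, since $\mathbb Eh(\xi_t)^2\le9w^2+\eta^2\le10w^2$.

Each $\mathcal T_t$ contains a *trivial type* $o$. It is $(\emptyset,1)$ for $t=T+1$, and the constant map with value $o$ otherwise. By induction,
$$F_o(s)=f_o(s,z)=\min\{\|u'\|_C\mid u'_{[t]}=u_{[t]}\}-1\le F_\tau(s)\quad\text{for all }\tau\in\mathcal T_t,\ t\le T,\tag{8}$$
and likewise $f_o\le f_\rho$ for all $\rho\in\mathcal T_{t+1}$.

**Lemma 3** *For all $\rho\in\mathcal T_{t+1}$ and all $s,z,z'$, we have $f_\rho(s,z+z')\le f_\rho(s,z)+g_t(z')$.*

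**Proof** We claim that, for $\tau\in\mathcal T_t$ and every path $(u',z')$ with $z'_t=\dots=z'_T=0$,
$$F_\tau\big(s+(u'_{[t]},z'_{[t-1]})\big)\le F_\tau(s)+\|(u',z')\|_K.$$
For $t=T+1$, this follows from sublinearity, since $\|(u',z')\|_K$ dominates both $\|(u',z')\|_{K_S}$ and $\langle c,u'\rangle$. The inequality survives the minimization over $u_{t+1}$, because a minimizer can be shifted by $u'_{t+1}$. It survives (7), because that operation is monotone and commutes with adding constants. This proves the claim. Now use it at stage $t+1$ for paths $(u',E_tz')$ with $u'_{[t]}=0$, minimize over $u_{t+1}$, and apply (5). □

Hence $f_\rho(s,\cdot)$ is either identically $+\infty$, or it is $w$-Lipschitz, and even $\eta$-Lipschitz along $U^\perp$. This holds for every history with the same $U$. It allows us to replace an arbitrary choice of the next type by one that is constant on cells.

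**Proposition 3** *Let $z\mapsto\rho(z)\in\mathcal T_{t+1}$ be Borel, and suppose that $f_{\rho(z)}(s,z)\le a$ for all $z$, where $a\in\mathbb R$. Then some $\tau\in\mathcal T_t$ satisfies*
$$F_\tau(s)\le a+3\delta,\qquad q_\tau\ge\mathbb Eq_{\rho(\xi_t)}-\delta.$$

**Proof** For each cell $Y$ other than the outer one, pick $y\in Y\cap U$ and put $m_\rho(Y):=\mathbb Ef_\rho(s,y+\Pi^\perp\xi_t)$. Suppose that $f_\rho(s,\cdot)$ is finite. On the event $\xi_t\in Y$, the value $f_\rho(s,\xi_t)$ is within $\eta\le\delta/2$ of $f_\rho(s,y+\Pi^\perp\xi_t)$. The latter is independent of this event and has variance at most $\eta^2$. Therefore
$$\mathbb P\big(|f_\rho(s,\xi_t)-m_\rho(Y)|>\delta\ \big|\ \xi_t\in Y\big)\le4\eta^2/\delta^2\le\beta/|\mathcal T_{t+1}|.\tag{9}$$

Call $\rho$ *admissible* for $Y$ if $m_\rho(Y)\le a+\delta$. For the outer cell, declare only $o$ admissible. By (8) and the hypothesis, $f_o(s,\cdot)$ is a constant not exceeding $a$, so $o$ is admissible everywhere. By (9), the type $\rho(\xi_t)$ is inadmissible for the cell of $\xi_t$ with probability at most $2\beta$. Replacing it by $o$ on this event changes each component of the expected promise by at most $4\beta$.

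The conditional distributions of the modified type give a fractional assignment of admissible types to cells. Consider the polytope of all such assignments with the same expected promise. Besides nonnegativity, it is described by one equation per cell and $k+1$ further equations. At a vertex, at most $k+1$ cells are therefore assigned fractionally. Rounding them gives a type $\tau\in\mathcal T_t$, at a loss of at most $2(k+1)\beta$. By (S2), passing to sample frequencies loses at most $\beta$. The total loss is $(2k+7)\beta\le\delta$.

It remains to bound $F_\tau(s)$. By (9) and (S1), at most a fraction $2\beta$ of the samples have $f_{\tau(z^i)}(s,z^i)>a+2\delta$. For $z$ in a cell $Y$ other than the outer one, Lemma 3 gives
$$f_{\tau(z)}(s,z)\le m_{\tau(z)}(Y)+\eta+g_t(\Pi^\perp z)+\mathbb Eg_t(-\Pi^\perp\xi_t)\le a+\delta+h(z).$$
The final bound also holds on the outer cell. Insert $a+2\delta$ in (7), and use the Cauchy–Schwarz inequality and (S3):
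$$F_\tau(s)\le a+2\delta+\delta^{-1}\sqrt{2\beta\cdot400Tw^2}\le a+3\delta.\qquad\square$$

Conversely, types can be implemented under the true distribution.

**Proposition 4** *Let $\tau\in\mathcal T_t$ and $F_\tau(s)\le0$. Then $s$ has a continuation policy that stays in $C$ and whose expected payoff is at least $q_\tau-5\delta(T+1-t)$.*

**Proof** For $t=T+1$, this follows from the definition of $F_\theta$. Let $t\le T$. After observing $z$, take $\tau(z)$ as the next type if $f_{\tau(z)}(s,z)\le0$, and take $o$ otherwise. By (8), the selected type $\rho$ always satisfies $f_\rho(s,z)\le0$. Choose a minimizing $u_{t+1}$ by a fixed deterministic rule, and continue by induction.

Since $F_\tau(s)\le0$, at most a fraction $\delta$ of the sampled values in (7) are positive. By (S1), the switch to $o$ has probability at most $2\delta$, and so it costs at most $4\delta$ in each component. By (S2), $\mathbb Eq_{\tau(\xi_t)}\ge q_\tau-\delta$. □

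### 2.5 Derivation of the scheme

**Theorem 1** *There is a randomized algorithm that takes an instance of (1) satisfying (BA) and a rational $\varepsilon\in(0,1]$, and runs in time*
$$\operatorname{tow}\big(O(T)+\log^*(k/\varepsilon)\big)\cdot N^{2^{O(T)}}.$$
*With probability at least $3/4$, it either reports correctly that $\operatorname{val}(1+\varepsilon,p)=\infty$, or returns a deterministic policy $x^*$ and a number $r^*$ with*
$$\varphi_j^1(x^*)\ge p_j-\varepsilon\quad(j=1,\dots,k),\qquad J(x^*)\le r^*\le\operatorname{val}(1+\varepsilon,p)+\varepsilon.$$
*Each decision of $x^*$ is obtained from at most two linear programs whose size obeys the same bound. In particular, the algorithm decides $\operatorname{Gap}(1+\varepsilon,\varepsilon)$.*

**Proof** Carry out the constructions above. Among all $\tau\in\mathcal T_1$ with
$$\min_{u_1}F_\tau(u_1)\le0,\qquad(q_\tau)_j\ge p_j-T\delta\quad(j=1,\dots,k),\tag{10}$$
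select one that maximizes $(q_\tau)_{k+1}$. If there is none, report infeasibility. Otherwise, let $x^*$ be the policy of Proposition 4, and put $r^*:=5T\delta-(q_\tau)_{k+1}$. Then $J(x^*)\le r^*$ and $\varphi_j^1(x^*)\ge p_j-6T\delta\ge p_j-\varepsilon$.

Now let $x$ be any feasible policy at noise level $\sigma=1+\varepsilon$. Put $x':=x/\sigma$ and $\alpha:=1-1/\sigma$, so that $3T\delta\le\alpha\le\varepsilon-\varepsilon^2/2$. To each path $z$ assign a terminal type $\theta(z)=(S,\ell)$ as follows. The set $S$ consists of the systems satisfied by $([x](z),\sigma z)$, and $\ell$ is the least grid value not below $\langle c,[x'](z)\rangle+3T\delta$. This value exists because $\langle c,[x'](z)\rangle\le1-\alpha$. Since also $\|([x'](z),z)\|_{K_S}\le1-\alpha$, we obtain
$$F_{\theta(z)}([x'](z),z)\le-3T\delta,\qquad\mathbb Eq_{\theta(\xi)}\ge\big(p,\ -J(x)-\alpha-4T\delta\big).$$

We claim that every stage-$t$ history $s$ generated by $x'$ admits a type $\tau\in\mathcal T_t$ with
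$$F_\tau(s)\le-3(t-1)\delta,\qquad q_\tau\ge\mathbb E\big[q_{\theta(\xi)}\mid\xi_{[t-1]}=z_{[t-1]}\big]-(T+1-t)\delta.$$
We have just shown this for $t=T+1$. If it holds at stage $t+1$, choose for each $z_t$ the first type with these properties. This choice is Borel, and Proposition 3 gives the claim at stage $t$. For $t=1$ we obtain a type satisfying (10), and
$$r^*\le J(x)+\alpha+10T\delta\le J(x)+\varepsilon.$$

As for the running time, $|\mathcal T_{T+1}|=O(2^k/\delta)$. At stage $t$, the dimension of $U$, the number of cells and $|\mathcal T_t|$ are at most singly, doubly and triply exponential, respectively, in a polynomial of $|\mathcal T_{t+1}|/\beta$. Hence $|\mathcal T_1|\le\operatorname{tow}(O(T)+\log^*(k/\varepsilon))$. Suppose that the epigraphs at stage $t+1$ are projections of linear systems of size $m$. Then (S1)–(S3) require a sample size $M$ polynomial in $m$, $|\mathcal T_t|$ and $1/\beta$, and (7) is described by a system of size polynomial in $Mm$. Iterating $T$ times gives the asserted bound.

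Finally, exact Gaussian samples are not needed. Round each coordinate to polynomially many bits, so that its distribution function is within $2^{-b}$ of $\Phi$ and the mean square error is at most $2^{-b}$. Replacing one coordinate at a time shows that the probability of any convex set in $\mathbb R^n$ changes by at most $2n2^{-b}$. Apart from (S3), all sampled events above are disjoint unions of differences of convex sets, with at most one term per cell. The function in (S3) is Lipschitz. Thus all estimates persist if they are first arranged with slightly smaller tolerances. Basic dual solutions and orthogonal rational bases give rational subspaces and cells. □

The inequalities counted by $\varphi_j^1(x^*)$ hold exactly, with no tolerance. The proof also describes how $x^*$ allocates risk. Outside an event of probability at most $2T\delta$, the systems it undertakes to satisfy are determined by linear functionals of the noise whose number depends only on $T$, $k$ and $\varepsilon$. The decisions themselves may use all observations.

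## 3 Limits of approximability

### 3.1 A final stage that penalizes mixing

Both reductions end with the device of Sect. 1.3. Suppose that we are given a *fragment* of an instance. It consists of stages $x_1,\xi_1,\dots,\xi_L,x_{L+1}$, a polytope of decisions, and linear inequalities in decisions and noise, which we call *links*. Suppose that $x_{L+1}$ includes a probability vector $\pi$ on a set $\Sigma$ with $Q$ elements. Its *impurity* is
$$I(\pi):=1-\max_a\pi(a).$$

We complete the fragment to an instance with $T=L+2$ and $k=1$. To $x_{L+1}$ we add a probability vector $\hat\pi$ on $\Sigma\times\{0,1\}$ with marginal $\pi$. We fix rational weights $\omega(a,0)\in[0,0.2]$ and $\omega(a,1)\in[0.8,1]$ with mutual distances at least $1/(5Q)$. Next, a scalar $z_{L+1}$ is observed and a decision $y\in[0,7]$ is taken. The last observation is not used. The joint probabilistic constraint consists of the links and the inequality
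$$z_{L+1}+\langle\omega,\hat\pi\rangle+4\le y.$$
The cost is $y-\langle\psi(\omega),\hat\pi\rangle$, which is linear in the decisions. Put
$$\Lambda^\sigma(x):=J(x)+7\big(1-\varphi^\sigma(x)\big),\qquad\lambda_0:=7-\max_a\psi(\omega(a,1))\in[1,7].$$

**Lemma 4** *Let $\mathcal L$ be the event that all links hold.*

*(i) Every policy satisfies*
$$\Lambda^1(x)\ge\mathbb E\Big[\mathbf 1_{\mathcal L}\frac{I(\pi)}{25000\,Q^2}+\mathbf 1_{\mathcal L^c}\,\lambda_0\Big].$$

*(ii) Let $1\le\sigma\le1.05$. Suppose that a policy for the fragment always concentrates $\pi$ on one symbol $a(\xi)$, and that $\mathbb P(\mathcal L^c)\le0.005$ at noise level $\sigma$. Then it extends to a policy with*
$$\varphi^\sigma(x)=0.99,\qquad\Lambda^\sigma(x)\le\sigma-1+\mathbb E\big[\mathbf 1_{\mathcal L^c}\big(7-\psi(\omega(a(\xi),1))\big)\big].$$

**Proof** (i) Condition on $\xi_{[L]}$. On $\mathcal L^c$, cost plus penalty is at least $\lambda_0$. On $\mathcal L$, its conditional expectation is at least
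$$\psi(\langle\omega,\hat\pi\rangle)-\langle\psi(\omega),\hat\pi\rangle\ge0.002\operatorname{Var}_{\hat\pi}\omega,$$
by (2). Two independent draws from $\hat\pi$ differ with probability at least $I(\pi)$. Hence the variance is at least $I(\pi)/(50Q^2)$.

(ii) Concentrate $\hat\pi$ on $(a(\xi),b)$. Here $b=1$ if a link fails or if the first coordinate of $\xi_1$ exceeds a threshold, and $b=0$ otherwise. Take $y=(\sigma\xi_{L+1}+\omega(a(\xi),b)+4)_+$ if the links hold and this number is at most $7$, and take $y=0$ otherwise. On $\mathcal L$, the conditional expectation of cost plus penalty is at most $(\sigma-1)\mathbb E|\xi_{L+1}|$. This gives the bound on $\Lambda^\sigma$.

The probability $\varphi^\sigma$ depends continuously on the threshold. Its two limits are at most $\Phi(2.2)<0.99$ and at least $0.995\,\Phi(2.8/1.05)>0.99$, respectively. Some threshold therefore gives $0.99$. □

We use the lemma as follows. Suppose that a polynomial-time construction maps 3SAT formulas to fragments with constant $Q$. Suppose that there are constants $\Delta\in(0,1)$ and $\sigma$, and a number $\Lambda_0$ computable to any fixed accuracy in polynomial time, such that:

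- **(Y)** if the formula is satisfiable, some policy has $\varphi^\sigma=0.99$ and $\Lambda^\sigma\le\Lambda_0+\Delta/4$;
- **(N)** otherwise, every policy has $\Lambda^1\ge\Lambda_0+\Delta$.

Then $\operatorname{Gap}(\sigma,\Delta/50)$ is NP-hard with $p=0.99$. Indeed, in case (Y) the optimal cost is at most $\Lambda_0-0.07+\Delta/4$. In case (N), every policy with $\varphi^1\ge0.99-\Delta/50$ costs at least $\Lambda_0-0.07+0.86\Delta$. Round the coefficients $\psi(\omega)$ and the target $r$ to rationals within $\Delta/100$, and divide the cost by $14$ to satisfy (BA). The remaining gap exceeds $\Delta/50$.

### 3.2 Three stages without a noise margin

**Theorem 2** *There is a constant $\varepsilon_0>0$ such that $\operatorname{Gap}(1,\varepsilon_0)$ is NP-hard for $T=3$, $k=1$ and $p=0.99$.*

**Proof** By the PCP theorem [4,5], there is $\chi>0$ for which the following task is NP-hard. Given $n$ clauses, each on three distinct variables, distinguish satisfiable formulas from those in which every assignment violates at least $\chi n$ clauses. Repeating clauses, we may assume that $n$ is large.

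The first decision assigns a value $x_{1,i}\in[0,1]$ to each variable. Then $\xi_1\in\mathbb R^n$ is observed. The second decision is a probability vector $\varrho$ on pairs $(j,a)$ with $0\le j\le n$ and $a\in\Sigma:=\{0,1\}^3$. For $j\ge1$, only those $a$ are allowed that satisfy clause $j$, and we impose
$$\varrho(j,a)\le x_{1,i}\ \text{ if $a$ sets variable $i$ to }1,\qquad\varrho(j,a)\le1-x_{1,i}\ \text{ if it sets it to }0.\tag{11}$$
Let $\pi$ be the marginal of $\varrho$ on $\Sigma$. For a small constant $\mu\le0.005$, choose a rational $\vartheta>0$ with $n(1-\Phi(\vartheta))\in[\mu/2,\mu]$. The links are
$$z_{1,j}\le\vartheta+\vartheta^{-1}\textstyle\sum_a\varrho(j,a)\qquad(j=1,\dots,n).$$
They fail for every policy on the event $\mathcal O:=\{\max_j\xi_{1,j}>\vartheta+1/\vartheta\}$. Put $\Lambda_0:=\lambda_0\mathbb P(\mathcal O)$.

Suppose that the formula is satisfiable, and let $x_1$ be a satisfying assignment. If $\mathcal O$ does not occur and exactly one coordinate $j$ exceeds $\vartheta$, concentrate $\varrho$ on clause $j$ and its true assignment. Otherwise concentrate it on $(0,a^*)$, where $a^*$ maximizes $\psi(\omega(a,1))$. Outside $\mathcal O$, the links can fail only if two coordinates exceed $\vartheta$, which has probability at most $\mu^2$. Their total failure probability is at most $\mu$. Lemma 4(ii) gives a policy with $\varphi^1=0.99$ and $\Lambda^1\le\Lambda_0+7\mu^2$.

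In the other case, take any policy and round $x_{1,i}$ to $1$ exactly if $x_{1,i}>1/2$. If the rounded assignment violates clause $j$, then (11) gives $\varrho(j,a)\le1/2$ for all $a$. Let $\mathcal E_j$ be the event that $\xi_{1,j}\in[\vartheta+0.9/\vartheta,\vartheta+1/\vartheta]$ and no other coordinate exceeds $\vartheta$. These events are disjoint from each other and from $\mathcal O$. As $\vartheta\to\infty$, the Gaussian measure of this interval divided by $1-\Phi(\vartheta)$ tends to $e^{-0.9}-e^{-1}>0.03$. Thus $\mathbb P(\mathcal E_j)\ge\mu/(100n)$ for large $n$.

On $\mathcal E_j\cap\mathcal L$ we have $\sum_a\varrho(j,a)\ge0.9$. For a violated clause this implies $I(\pi)\ge0.4$. Lemma 4(i) now yields (N) with
$$\Delta:=\frac{\chi\mu}{100}\cdot\frac{0.4}{25000\cdot64}.$$
For sufficiently small $\mu$ we have $7\mu^2\le\Delta/4$, so (Y) holds as well. □

### 3.3 A slowly growing number of stages

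The preceding reduction selects a clause through a very thin Gaussian tail, and a noise margin destroys this mechanism. We now select tests through the signs of the noise, which do not depend on its amplitude. This produces a probability vector on a large alphabet, whereas Lemma 4 is effective only for an alphabet of constant size. Each additional stage will shrink the alphabet to polylogarithmic size while almost preserving impurity.

We use the PCP theorem in the following form, obtained from [4,5] by the expander walks of [1]; see [23, Chap. 29]. There are $\chi\in(0,1/2]$ and a polynomial-time map with these properties. To a formula of length $\nu$ it assigns Boolean variables, an integer $d_1=\Theta(\log\nu)$, and a test for each $j\in\{-1,1\}^{d_1}$. A test reads $O(\log\nu)$ variables and has a list of accepted assignments to them, called *views*. If the formula is satisfiable, some assignment passes all tests. Otherwise, every assignment passes at most $2^{(1-\chi)d_1}$ tests. We may assume that $\nu$ is large and that there are at least two accepted views in total.

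Fix a rational $\kappa\in(0,1/100)$ so small that, for all $d$, a Hamming ball of radius $4\sqrt\kappa\,d$ in $\{-1,1\}^d$ has at most $2^{\chi d/2}$ points. Then fix an even integer $d_*\ge64$ with
$$\sum_{d\ge d_*}\big(e^{-2\kappa d}+4\cdot2^{-\chi d/4}\big)\le\tfrac12.\tag{12}$$
An integer $R\ge9$ will be chosen last.

Let $\Sigma_1$ be the set of pairs $(j,v)$, where $v$ is an accepted view of test $j$. Given $\Sigma_l$, put
$$d_{l+1}:=\max\{d_*,\,2\lceil\log_2\log_2|\Sigma_l|\rceil\}.$$
Let $\mathbb F$ be the field with $2^{d_{l+1}}$ elements, identified as a set with $\{-1,1\}^{d_{l+1}}$, and let $\Sigma_{l+1}:=\mathbb F\times\mathbb F$. Assign to the symbols $a\in\Sigma_l$ distinct polynomials $P_a$ over $\mathbb F$ of degree less than $\sqrt{|\mathbb F|}$. This is possible because $\sqrt{|\mathbb F|}\ge\log_2|\Sigma_l|$. Stop at the first $L$ with $d_L=d_*$.

The $d_l$ decrease strictly. For $2\le l<L-1$ we have $d_{l+1}\le2\log_2d_l+4$, which implies $d_{l+1}/4\le\log_2(d_l/4)$. Hence
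$$L\le\log^*\nu+O(1),\qquad Q:=|\Sigma_L|=4^{d_*}.\tag{13}$$

The fragment is as follows. The first decision assigns values in $[0,1]$ to the Boolean variables. For $l=1,\dots,L$, a vector $\xi_l\in\mathbb R^{d_l}$ is observed, and then a probability vector $\pi_l$ on $\Sigma_l$ is chosen. The vector $\pi_1$ is subject to the constraints (11), with tests in place of clauses. The vector $\pi_{l+1}$ is chosen together with a flow $\varrho_l\ge0$ such that
$$\sum_{j\in\mathbb F}\varrho_l(a,j)=\pi_l(a),\qquad\pi_{l+1}(j,v)=\sum_{a:\,P_a(j)=v}\varrho_l(a,j).\tag{14}$$
Let $m_{l,i}^{\pm}$ be the $\pi_l$-mass of the symbols $(j,v)$ with $j_i=\pm1$. The links are
$$\sum_{i=1}^{d_l}\Big[(z_{l,i}-Rm_{l,i}^+)_++(-z_{l,i}-Rm_{l,i}^-)_+\Big]\le\kappa d_l\qquad(l=1,\dots,L).\tag{15}$$
Each of them is equivalent to $4^{d_l}$ linear inequalities, so the fragment has polynomial size. We complete it with $\pi:=\pi_L$.

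**Proposition 5** *If the formula is satisfiable, there is a policy for the fragment that concentrates each $\pi_l$ on one symbol. For $\sigma\le2$ and sufficiently large $R$, it violates the links with probability at most $4e^{-\kappa\sqrt R}$.*

**Proof** Let $x_1$ pass all tests, and put $j_l:=\operatorname{sign}\xi_l$. Concentrate $\pi_1$ on the symbol $a_1$ formed by $j_1$ and its true view. Concentrate $\pi_{l+1}$ on $a_{l+1}:=(j_{l+1},P_{a_l}(j_{l+1}))$. The left-hand side of (15) is then at most $\sum_iY_i$, where $Y_i:=(2|\xi_{l,i}|-R)_+$. Since
$$\mathbb Ee^{\sqrt RY_i}\le1+2e^{2R-R^{3/2}}\le2,$$
the $l$th link fails with probability at most $(2e^{-\kappa\sqrt R})^{d_l}$. Sum over the distinct integers $d_l$. □

**Proposition 6** *If the formula is unsatisfiable, then every policy satisfies, at noise level $1$,*
$$\mathbb P\big(\mathcal L\text{ and }I(\pi_L)\le\kappa/(2R)\big)\le\tfrac12.$$

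**Proof** Write $I_l:=I(\pi_l)$. Let $\mathcal B_l$ be the Hamming ball of radius $4\sqrt\kappa\,d_l$ around $\operatorname{sign}\xi_l$. Its center is uniformly distributed and independent of $\xi_{[l-1]}$. By the choice of $\kappa$, it meets any fixed set of at most $2^{(1-\chi)d_l}$ points with probability at most $2^{-\chi d_l/2}$.

We discard three kinds of exceptional events.

First, we may assume for every $l$ that at most $2\sqrt\kappa\,d_l$ coordinates of $\xi_l$ lie in $[-\sqrt\kappa,\sqrt\kappa]$. By Hoeffding's inequality, this fails for a given $l$ with probability at most $e^{-2\kappa d_l}$.

Second, round $x_1$ as in the proof of Theorem 2. We may assume that $\mathcal B_1$ contains no test passed by the rounded assignment. This fails with probability at most $2^{-\chi d_1/2}$.

Third, for $l<L$, let $Z_l$ be the sum of $\pi_l(a)\pi_l(a')$ over all ordered pairs $a\ne a'$ such that $P_a$ and $P_{a'}$ agree somewhere in $\mathcal B_{l+1}$. Distinct polynomials agree at fewer than $2^{d_{l+1}/2}$ points, and $\sum_{a\ne a'}\pi_l(a)\pi_l(a')\le2I_l$. Since $\pi_l$ is chosen before $\xi_{l+1}$ is observed,
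$$\mathbb E[Z_l\mid\xi_{[l]}]\le2\cdot2^{-\chi d_{l+1}/2}I_l.$$
By Markov's inequality, except with probability $2^{-\chi d_{l+1}/4}$,
$$Z_l\le2\cdot2^{-\chi d_{l+1}/4}I_l.\tag{16}$$

By (12), the discarded events have total probability at most $1/2$. Suppose that none of them occurs, that the links hold, and that $I_L\le\kappa/(2R)$. We derive a contradiction.

Observe first that, if $I_l\le\kappa/R$, the heaviest symbol $(j,v)$ of $\pi_l$ satisfies $j\in\mathcal B_l$. Indeed, whenever $j_i\ne\operatorname{sign}\xi_{l,i}$, the mass carrying the correct sign in coordinate $i$ is at most $\kappa/R$. The $i$th term of (15) is then at least $|\xi_{l,i}|-\kappa$. Hence the sum of $|\xi_{l,i}|$ over these coordinates is at most $2\kappa d_l$. At most $2\sqrt\kappa\,d_l$ of them can exceed $\sqrt\kappa$ in modulus, and there are at most $2\sqrt\kappa\,d_l$ others.

Now suppose that $I_{l+1}\le\kappa/R$. Let $(j,v)$ be the heaviest symbol of $\pi_{l+1}$, and put $A:=\{a\in\Sigma_l\mid P_a(j)=v\}$. By (14), $\pi_l(A)\ge1-I_{l+1}\ge1/2$. Since $j\in\mathcal B_{l+1}$,
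$$Z_l\ge\sum_{a\in A}\pi_l(a)\big(\pi_l(A)-\pi_l(a)\big)\ge\tfrac12(I_l-I_{l+1})_+.$$
Together with (16), this gives
$$\big(1-4\cdot2^{-\chi d_{l+1}/4}\big)I_l\le I_{l+1}.$$
By (12), the product of these factors over all stages is at least $1/2$. Backward induction therefore yields $I_l\le2I_L\le\kappa/R$ for every $l$.

In particular, the heaviest symbol $(j,v)$ of $\pi_1$ has mass greater than $1/2$, and $j\in\mathcal B_1$. By (11), the view $v$ agrees with the rounded assignment. This assignment thus passes a test in $\mathcal B_1$, which was excluded. □

**Theorem 3** *There is a constant $\varepsilon_0>0$ such that $\operatorname{Gap}(1+\varepsilon_0,\varepsilon_0)$ is NP-hard for instances with $k=1$, $p=0.99$ and $T\le\log^*N+O(1)$.*

**Proof** Proposition 6 and Lemma 4(i) give (N) with
$$\Lambda_0:=0,\qquad\Delta:=\frac{\kappa}{10^5RQ^2}.$$
Put $\varepsilon_0:=\Delta/50$ and $\sigma:=1+\varepsilon_0$. For a satisfiable formula and large $R$, Proposition 5 and Lemma 4(ii) give a policy with $\varphi^\sigma=0.99$ and
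$$\Lambda^\sigma\le\Delta/50+28e^{-\kappa\sqrt R}.$$
Neither $\kappa$ nor $Q$ depends on $R$. For a sufficiently large constant $R$, the right-hand side is therefore at most $\Delta/4$, and (Y) holds. The bound on $T=L+2$ follows from (13) and $N\ge2^{d_1}=\nu^{\Omega(1)}$. □

**Corollary 1** *There is a constant $c_0$ with the following property. Unless NP has randomized algorithms of quasi-polynomial running time, no randomized algorithm decides $\operatorname{Gap}(1+\varepsilon_0,\varepsilon_0)$ for $k=1$ in time*
$$N^{2^{O(T)}+\operatorname{tow}(T-c_0)}.$$
*Under the same hypothesis, the tower in Theorem 1 cannot be lowered to height $T-c_0$, even for $k=1$ and $\varepsilon=\varepsilon_0$.*

**Proof** Choose $c_0$ so that the instances of Theorem 3 satisfy $T-c_0\le\log^*N-2$. Then $\operatorname{tow}(T-c_0)<\log_2N$ and $2^{O(T)}=O(\log N)$. Such an algorithm would decide 3SAT in time $\nu^{O(\log\nu)}$. □

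These results leave open the two-stage problem without a noise margin, and the extension of Theorem 1 to other logconcave distributions.

## References

1. Ajtai, M., Komlós, J., Szemerédi, E.: Deterministic simulation in LOGSPACE. In: Proc. 19th ACM Symposium on Theory of Computing, pp. 132–140 (1987)
2. Alais, J.C., Carpentier, P., De Lara, M.: Multi-usage hydropower single dam management: chance-constrained optimization and stochastic viability. Energy Syst. **8**, 7–30 (2017)
3. Andrieu, L., Henrion, R., Römisch, W.: A model for dynamic chance constraints in hydro power reservoir management. Eur. J. Oper. Res. **207**, 579–589 (2010)
4. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. J. ACM **45**, 501–555 (1998)
5. Arora, S., Safra, S.: Probabilistic checking of proofs: a new characterization of NP. J. ACM **45**, 70–122 (1998)
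6. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press, Oxford (2013)
7. De, A., Nadimpalli, S., O'Donnell, R., Servedio, R.A.: Sparsifying suprema of Gaussian processes. arXiv:2411.14664 (2024)
8. Dyer, M., Stougie, L.: Computational complexity of stochastic programming problems. Math. Program. **106**, 423–432 (2006)
9. Ehrhard, A.: Symétrisation dans l'espace de Gauss. Math. Scand. **53**, 281–301 (1983)
10. Frick, M., Grohe, M.: The complexity of first-order and monadic second-order logic revisited. Ann. Pure Appl. Logic **130**, 3–31 (2004)
11. González Grandón, T., Henrion, R., Pérez-Aros, P.: Dynamic probabilistic constraints under continuous random distributions. Math. Program. **196**, 1065–1096 (2022)
12. Guigues, V., Henrion, R.: Joint dynamic probabilistic constraints with projected linear decision rules. Optim. Methods Softw. **32**, 1006–1032 (2017)
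13. Hanasusanto, G.A., Kuhn, D., Wiesemann, W.: A comment on "Computational complexity of stochastic programming problems". Math. Program. **159**, 557–569 (2016)
14. Liu, X., Küçükyavuz, S., Luedtke, J.: Decomposition algorithms for two-stage chance-constrained programs. Math. Program. **157**, 219–243 (2016)
15. Luedtke, J., Ahmed, S., Nemhauser, G.L.: An integer programming approach for linear programs with probabilistic constraints. Math. Program. **122**, 247–272 (2010)
16. Nemirovski, A., Shapiro, A.: Convex approximations of chance constrained programs. SIAM J. Optim. **17**, 969–996 (2006)
17. Prékopa, A.: Stochastic Programming. Kluwer, Dordrecht (1995)
18. Rockafellar, R.T., Uryasev, S.: Optimization of conditional value-at-risk. J. Risk **2**, 21–41 (2000)
19. Schmid, N., Fochesato, M., Li, S.H.Q., Sutter, T., Lygeros, J.: Computing optimal joint chance constrained control policies. arXiv:2312.10495 (2023)
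20. Shapiro, A.: On complexity of multistage stochastic programs. Oper. Res. Lett. **34**, 1–8 (2006)
21. Swamy, C., Shmoys, D.B.: Sampling-based approximation algorithms for multistage stochastic optimization. SIAM J. Comput. **41**, 975–1004 (2012)
22. Vapnik, V.N., Chervonenkis, A.Ya.: On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl. **16**, 264–280 (1971)
23. Vazirani, V.V.: Approximation Algorithms. Springer, Berlin (2001)
24. Vershik, A.M.: Theory of decreasing sequences of measurable partitions. St. Petersburg Math. J. **6**, 705–761 (1995)
25. Vinod, A.P., Oishi, M.M.K.: Stochastic reachability of a target tube: theory and computation. arXiv:1810.05217 (2018)
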